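# Seriation between polynomial and exponential time: the trade-off between running time and risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the seriation of an $n\times n$ matrix with entries in $[0,1]$, observed in standard Gaussian noise. In the Toeplitz–Robinson model and in the latent position model, the Frobenius risk is known to be at most $n^{3/4}$ in polynomial time and $n^{1/2}$ by exhaustive search, up to logarithmic factors. We describe the curve that joins these two points. For every $1\le D\le n$, we reach the risk $n^{3/4}D^{-1/4}$, up to logarithmic factors, in time $\exp(O(D\log^9 n))$. Conversely, in both models and for every $D$ up to a constant fraction of $n$, polynomials of degree $D$ cannot estimate the signal matrix at a faster rate. Under the usual heuristic relating degree to time, the optimal risk in time $\exp(n^{\delta})$ is therefore $n^{(3-\delta)/4+o(1)}$ for all $\delta\in(0,1)$. The lower bound comes from a general inequality for randomly permuted matrices with small row sums and no small dense submatrix. For matrix estimation and $D\le\sqrt n$, we also attain the same rate over all Robinson matrices, in time $n^{O(D)}$.

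## 1 Introduction

### 1.1 Context and motivation

In noisy seriation, one observes $Y=X+E$, where the entries of the symmetric matrix $X$ decrease away from the diagonal once the $n$ objects are suitably ordered. The aim is to find such an ordering.

Berenfeld, Carpentier and Verzelen [2] studied this problem in Frobenius loss for Toeplitz and latent position matrices. Up to logarithms, their polynomial-time algorithm PINES has risk $n^{3/4}$, whereas least squares over all permutations attains the minimax risk $n^{1/2}$. They also gave low-degree evidence that $n^{3/4}$ cannot be improved in polynomial time.

These results locate a gap, but do not say how much computation is needed to narrow it. They leave open that the minimax risk could be reached in time $\exp(n^{1/8})$. They equally leave open that the risk stays at $n^{3/4}$ until the time is nearly exponential. We ask for the best risk under each time budget.

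### 1.2 Related works

**Noisy seriation.** Statistical rates for other formulations of the problem are derived in [4, 9]. Under regularity assumptions on $X$, minimax rates can be attained in polynomial time [14]. Without such assumptions, we know of no earlier guarantee between the two endpoints of [2].

**Low-degree lower bounds.** The cumulant method of Schramm and Wein [19] has been applied to block models [16], dense cycles [17] and general planted subgraphs [12]. For the latent position model, it gives in [2] a lower bound of order $n^{3/2}D^{-4}$ on the squared risk at degree $D$. This falls below the minimax bound at $D=n^{1/8}$. The Toeplitz model involves a uniform permutation instead of independent labels. It was treated by Even, Giraud and Verzelen [8] and, for graphs, by Carpentier et al. [5]. These works identify the threshold at logarithmic degree, up to logarithmic factors.

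The closest result to our lower bound is due to Sohn and Wein [20]. They introduced dual certificates on the joint space of signal and noise. For a single planted submatrix of height $\lambda$ with independent labels, they obtain the sharp threshold for degrees up to order $\lambda^{-2}$. We use their duality principle with a different certificate.

**Subexponential algorithms.** Enumerating small seeds is a classical way of trading time for signal strength, for planted clique [1] and for sparse PCA [7, 11]. There, the seed reveals one hidden subset. Here it has to lead to an ordering of all objects, for an unknown profile that may vary at every scale.

### 1.3 Contributions

We work with standard Gaussian noise and entries in $[0,1]$. Rates below are for the root mean square error, up to logarithms.

1. For all $1\le D\le n$, we give an algorithm, SPRUCE, with seriation risk $n^{3/4}D^{-1/4}$ in the Toeplitz and latent position models. It runs in time $\exp(O(D\log^9n))$ and assumes nothing on the profile beyond monotonicity (Theorem 1).
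2. For $D\le\sqrt n$, we estimate an arbitrary permuted Robinson matrix at the same rate, in time $n^{O(D)}$ (Theorem 2). This estimator returns a matrix, not an ordering.
3. In both models and for all $D\le cn$, we show that polynomials of degree $D$ cannot estimate $X$ at a faster rate (Corollary 4). This follows from a bound for general permuted matrices, whose hypotheses only involve row sums and the norms of small submatrices (Theorem 3).

The exponent can be read off a band matrix of height $\lambda$ and width $k$. Spectral methods need $\lambda k\gtrsim\sqrt n$, and a seed of $D$ objects is useful when $\lambda^2D\gtrsim1$. The largest squared norm $nk\lambda^2$ that escapes both methods is $n^{3/2}D^{-1/2}$. Our lower bound shows that this band is hard at degree $D$. Our upper bound shows that no monotone profile is worse.

### 1.4 Organization of the paper

Section 2 defines the models. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 discusses their scope. All proofs are in the appendix.

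**Notation.** We write $[n]=\{1,\dots,n\}$ and $L=\log n$. The $i$-th row of $X$ is $X_i$. The letters $c,C$ denote positive numerical constants that may change from line to line. A symmetric matrix is *Robinson* if each row is non-decreasing up to the diagonal and non-increasing after it. These matrices form the set $\mathcal R_n$. For a permutation $\pi$, we define $\pi\cdot X$ by $(\pi\cdot X)_{\pi(i)\pi(j)}=X_{ij}$. Algorithms may draw Gaussian variables, and we ignore the negligible numerical error made in solving convex programs.

## 2 Statistical models

We observe
$$Y=X+E,\tag{1}$$
where the $n^2$ entries of $E$ are independent $\mathcal N(0,1)$ variables. The matrix $X\in[0,1]^{n\times n}$ is *pre-Robinson*, that is, $\pi\cdot X\in\mathcal R_n$ for some $\pi$. As in [2], the loss of an ordering is
$$\ell_2(\pi)=\inf_{R\in\mathcal R_n}\|\pi\cdot X-R\|_F .$$
The two models of [2] can be written
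$$X_{ij}=\varphi(|x_i-x_j|),$$
with an unknown non-increasing profile $\varphi:[0,n]\to[0,1]$ and unobserved positions $x_i$.

**Toeplitz model (Toe).** The vector $(x_1,\dots,x_n)$ is a permutation of $[n]$.

**Latent position model (Lat).** The $x_i$ are independent and uniform on $[0,n]$.

## 3 Computational methods for seriation

### 3.1 Seriation of Toeplitz and latent position matrices: SPRUCE

SPRUCE stands for Seeded Propagation and Refinement Using Cuts and Enumeration. Its core is a polynomial-time procedure that reads a short *advice string*. We run it on every string and select one output by validation.

The procedure builds *cuts*. A cut of an interval is a set that contains all objects to the left of the interval and none to its right. We split the range of distances into $O(L^2)$ pieces, and do the following for each piece on which $\varphi$ drops significantly.

1. **Seed.** Find a set of objects near each end of the line. If the drop is at least $D^{-1/2}$, the advice lists these sets. Otherwise, row sums identify the objects near the two ends, and $D$ advised objects suffice to tell the ends apart.
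2. **Propagate.** Use the seeds to obtain coarse cuts. Objects that have been located then serve as test columns for the next cut.
3. **Refine.** Halve the length of the cut intervals repeatedly. The test columns are taken at distances where $\varphi$ is steep, and the advice lists at most $D$ such distances per scale.

We then output an ordering consistent with the cuts. Testing on columns located by an earlier ordering is an idea from the ranking and seriation literature [14, 15, 18]. What is specific here is that, by stationarity, the same advice serves along the whole line. Appendix B gives the full procedure.

**Theorem 1.** *Let $1\le D\le n$ be an integer. SPRUCE runs in time $\exp(CD\log^9n)$ and returns an ordering $\hat\pi$ and a matrix $\hat X$ with $\hat\pi\cdot\hat X\in\mathcal R_n$. In both (Toe) and (Lat), for every profile $\varphi$,*
$$\mathbb E\big[\ell_2^2(\hat\pi)\big]\le\mathbb E\|\hat X-X\|_F^2\le C\,\frac{n^{3/2}}{\sqrt D}\,\log^{16}n .$$

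At $D=1$ and $D=n$, these are the two rates of [2], up to logarithms.

### 3.2 Estimation of general Robinson matrices

Without stationarity, a seed need not propagate. We then use a different method. We score each subset of $D$ rows by how close these rows are to one another, and solve a linear program over fractional partitions into such subsets. The solution defines a small convex model containing a good approximation of $X$.

**Theorem 2.** *Let $1\le D\le\sqrt n$ be an integer. There is an estimator, computable in time $n^{O(D)}$, such that for every pre-Robinson $X\in[0,1]^{n\times n}$,*
$$\mathbb E\|\hat X-X\|_F^2\le C\,\frac{n^{3/2}}{\sqrt D}\,\log^{3/2}n .$$

For $D=1$, this rate can also be obtained by singular value thresholding [6].

## 4 Computational lower bound

Given a distribution on $X$, let
$$\mathrm{MMSE}_{\le D}=\inf_f\ \mathbb E\|f(Y)-X\|_F^2,$$
where each entry of $f$ is a polynomial of degree at most $D$. Our main bound requires no shape constraint.

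**Theorem 3.** *There are numerical constants $c_0,C_0>0$ such that the following holds. Let $M\in[0,1]^{n\times n}$ be symmetric with constant diagonal, and let $\Gamma=\max_i\sum_{j\ne i}M_{ij}$. Let $X_{ij}=M_{\pi(i)\pi(j)}$ for a uniform permutation $\pi$. Assume that $1\le D\le c_0n$, that $\Gamma^2\le c_0n$, and that*
$$\sum_{i,j\in S,\ i\ne j}M_{ij}^2\le|S|\qquad\text{whenever }|S|\le12D.\tag{2}$$
*Then*
$$\mathrm{MMSE}_{\le D}\ge\sum_{i\ne j}M_{ij}^2-C_0\Gamma^2 .$$

When all row sums are equal, the best constant estimator already improves on the zero estimator by about $\Gamma^2$ off the diagonal. The theorem says that degree $D$ gains no more, up to a constant factor.

The proof moves the two objects of the target entry to random positions. This changes the law of $Y$, and we expand the change as a sum over sets of entries. The objects involved in these entries are moved in turn, and so on. Each new object costs a factor of order $\Gamma^2/n$, while (2) controls the interactions among moved objects. No cumulants are needed, and no power of $D$ is lost.

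**Corollary 4.** *Let $n\ge C$ and $1\le D\le c_0n$. Take $\varphi(t)=(12D)^{-1/2}\,\mathbf 1\{t\le k\}$ with $k=\lfloor c_1\sqrt{nD}\rfloor$, for a small numerical constant $c_1$. In (Lat), and in (Toe) with a uniform permutation,*
$$\mathrm{MMSE}_{\le D}\ge c\,\frac{n^{3/2}}{\sqrt D}.$$

As in [2], a reduction carries hardness of estimation over to seriation.

**Lemma 5.** *Suppose that, in (Toe) or in (Lat), an algorithm satisfies $\mathbb E[\ell_2^2(\hat\pi)]\le r$ for every profile. With polynomial additional time, it yields an estimator with $\mathbb E\|\hat X-X\|_F^2\le2r+Cn\log^{3/2}n$ for every profile.*

The low-degree heuristic [10, Hypothesis 2.1.5] identifies time $\exp(n^{\delta+o(1)})$ with degree $n^{\delta+o(1)}$; see [20] for its use in estimation. If it applies to the instances of Corollary 4, then for each $\delta\in(0,1)$ the optimal seriation risk within this time is
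$$n^{(3-\delta)/4+o(1)}$$
in both models. For $\delta\le1/2$, the same then holds for the estimation of general Robinson matrices.

## 5 Discussion

### 5.1 Scope of the results

The statements above are unconditional, but the passage from degree to running time is a heuristic, and general versions of it have counterexamples [3]. We also do not claim that our estimators are polynomials of degree $D$.

Our algorithms use Gaussian noise of known variance to split $Y$ into independent copies. PINES only requires subgaussian noise, and it is faster than SPRUCE at $D=1$. We have not optimized the logarithmic factors.

### 5.2 Random graphs

The proof of Theorem 3 uses the noise only through the independence of the entries and inequality (7) below. That inequality also holds, with $K=2$, for a graph whose edge probabilities are $q+\sqrt q\,X_{ij}\le1/2$. Theorem 3 thus applies to such graphs. For bands or equal blocks of size $k$ with connection probability $p\in(q,1/2]$, its hypotheses hold when
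$$k^2(p-q)^2\le c\,qn\qquad\text{and}\qquad 1\le D\le c\min\{q/(p-q)^2,\ n\}.$$
This is the order of degree obtained in [20] for one planted dense subgraph. Unlike [20], we do not identify the sharp constant in the threshold.

## 6 Conclusion

In the Gaussian Toeplitz and latent position models, we have matched subexponential algorithms with low-degree lower bounds, up to logarithms, between the polynomial-time rate and the minimax rate. For general Robinson matrices, our upper bound is limited to estimation and to $D\le\sqrt n$. We leave open whether the same curve holds without these two restrictions.

## References

[1] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[2] C. Berenfeld, A. Carpentier, N. Verzelen. Seriation of Toeplitz and latent position matrices: optimal rates and computational trade-offs. arXiv:2408.10004.

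[3] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

[4] T. T. Cai, R. Ma. Matrix reordering for noisy disordered matrices: optimality and computationally efficient algorithms. *IEEE Trans. Inform. Theory*, 2023.

[5] A. Carpentier, S. M. Giancola, C. Giraud, N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.

[6] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[7] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 2024.

[8] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.

[9] N. Flammarion, C. Mao, P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

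[10] S. Hopkins. *Statistical inference and the sum of squares method*. PhD thesis, Cornell University, 2018.

[11] G. Holtzman, A. Soffer, D. Vilenchik. A greedy anytime algorithm for sparse PCA. *COLT*, 2020.

[12] W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897.

[13] J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

[14] Y. Issartel, C. Giraud, N. Verzelen. Minimax optimal seriation in polynomial time. arXiv:2405.08747.

[15] A. Liu, A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[16] Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 2024.

[17] C. Mao, A. Wein, S. Zhang. Detection-recovery gap for planted dense cycles. *COLT*, 2023.

[18] E. Pilliat, A. Carpentier, N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133.

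[19] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[20] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

## Appendix A. Preliminary bounds

In the proofs of the upper bounds we may assume that $n$ exceeds a numerical constant. We set
$$\tau=\sqrt{n/D},$$
so that the target squared risk is $n\tau$.

**Independent copies.** Draw standard Gaussian matrices $Z_1,\dots,Z_m$ with average $\bar Z$. The matrices $Y+\sqrt m\,(Z_s-\bar Z)$ are, given $X$, independent observations of $X$ with noise variance $m$.

The next two lemmas are standard multiscale facts, similar to those used in total variation denoising [13].

**Lemma 6.** *Let $n$ be a power of two and let $R\in\mathcal R_n$ have entries in $[0,1]$. For $k$ a power of two, let $R^{(k)}$ replace $R$ by its minimum on each square of the grid of side $k$. For $k<n$,*
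$$R^{(k)}-R^{(2k)}=\sum_Qc_Q\mathbf 1_Q,\qquad c_Q\ge0,\qquad\sum_Qc_Q\le Cn/k,$$
*where $Q$ ranges over the squares of side $k$. Moreover, $\|R-R^{(k)}\|_F^2\le Cnk$.*

*Proof.* Fix $t\in[0,1]$. Let $b(i)$ be the last $j\ge i$ with $R_{ij}>t$, or $i-1$ if there is none. Then $b$ is non-decreasing and
$$\{R>t\}=\{(i,j):j\le b(i),\ i\le b(j)\}.$$
The boundary of this set lies on two monotone paths, so its indicator is non-constant on $O(n/k)$ squares of side $2k$. Integrating over $t$, the oscillations of $R$ on the squares of side $2k$ sum to $O(n/k)$. Each $c_Q$ is at most the oscillation on the parent of $Q$, which proves the first claim. The entries of $R-R^{(k)}$ lie in $[0,1]$ and sum to at most $\sum_{k'<k}Cnk'\le Cnk$, where $k'$ runs over powers of two. ∎

**Lemma 7.** *Fix $\pi$, and let $Y'=X+sZ$ with $Z$ standard Gaussian. Let $\hat X_\pi$ be the projection of $Y'$ on $\mathcal C_\pi=\{A\in[0,1]^{n\times n}:\pi\cdot A\in\mathcal R_n\}$. Then*
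$$\mathbb E\|\hat X_\pi-X\|_F^2\le\ell_2^2(\pi)+CsnL^{3/2}.$$

*Proof.* Clipping to $[0,1]$ preserves the Robinson property, so $\ell_2(\pi)$ is the distance from $X$ to $\mathcal C_\pi$. The definition of the projection gives
$$\|\hat X_\pi-X\|_F^2\le\ell_2^2(\pi)+4s\sup_{A\in\mathcal C_\pi}|\langle Z,A\rangle|.$$
Pad with zeros to a power of two and apply Lemma 6. Every $A\in\mathcal C_\pi$ is a combination, of total weight at most $CnL$, of $O(n^2)$ fixed matrices $\mathbf 1_Q/k$ of norm at most one. The supremum therefore has expectation at most $CnL^{3/2}$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Conventions

Set $\eta=\tau L^{10}$ and $\sigma=L^3$. We say that object $i$ lies in $I$ if $x_i\in I$. A *dyadic interval* is an interval $[jw,(j+1)w]\subset[0,n]$ with $w=n2^{-k}$. The *mirror* of a step is the same step with $x$ replaced by $n-x$.

For an interval $R=[s,s']\subset[0,n]$ and $t\in\mathbb R$, define
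$$\Delta(R)=\varphi(s)-\varphi(s'),\qquad\varphi_R(t)=\varphi\big((t\vee s)\wedge s'\big)-\varphi(s').$$
These quantities are additive when an interval is subdivided. The function $\varphi_R$ is a mixture, of total mass $\Delta(R)$, of indicators of left half-lines with endpoint in $R$.

**Positions.** We work on the event that every interval $I\subset[0,n]$ satisfies
$$\big|\#\{i:x_i\in I\}-|I|\big|\le L^2\sqrt{1+|I|}.\tag{3}$$
This always holds in (Toe). In (Lat) it holds with probability at least $1-n^{-3}$, by Bernstein's inequality for intervals with integer endpoints. In particular, an interval of length at least $L^5$ contains between $|I|/2$ and $2|I|$ objects.

Let $N(t)=\#\{i:x_i\le t\}$. The advice gives $N$ at the multiples of $n/D=\tau^2$. By (3), the linear interpolation $\tilde N$ satisfies $|\tilde N-N|\le2L^2\tau$.

**Fresh data.** We make $m=\lceil L^4\rceil$ copies of $Y$ and reserve two for Section B.6. Each time a step reads a column, it takes the next unused copy of that column. We write $Y'$ for the values read. Each column will be read $O(L^3)$ times.

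We analyze the run in which the advice is supplied by an oracle that knows $\varphi$, the positions and the data read so far. Unread copies are then independent of the past. Hence, with probability at least $1-n^{-3}$, each of the polynomially many sums $\sum_jv_jY'_{uj}$ computed below is within $\sigma\|v\|_2$ of $\sum_jv_jX_{uj}$. We assume this from now on.

**Pieces of the profile.** Consider the maximal dyadic intervals $G$ with $L|G|\le\operatorname{dist}(G,\{0,n\})$. By maximality, this distance is at most $3L|G|$. Keep those with $|G|\ge\eta$. There are $O(L^2)$ of them. Together with two end intervals of length $O(L\eta)$, they tile $[0,n]$.

A kept interval is *strong* if $|G|\Delta(G)^2\ge\eta$. All other pieces, including the end intervals, are *weak*. The advice lists the strong pieces.

### B.2 Computing one cut

A set $P$ *cuts* $[a,b]$ if
$$\{i:x_i\le a\}\subset P\subset\{i:x_i<b\}.$$
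Cuts of intervals with disjoint interiors are nested. Complements of cuts are cuts for the mirrored positions.

**Lemma 8.** *Let $J=[a,a+w]\subset[0,n]$ with $w\ge\eta$. Let $\mathcal I$ be a family of subintervals of $[0,a]$ with disjoint interiors. Suppose we have a cut $P$ of an interval $[\alpha,\beta]$ with $2\beta-\alpha\le a$. Suppose we also have a set $T\subset P$ containing all objects in $J-R$, for each $R\in\mathcal I$. If*
$$w\sum_{R\in\mathcal I}\Delta(R)>24\,\sigma\sqrt{|T|},\tag{4}$$
*then we can compute a cut of $J$ by reading the columns in $T$ once.*

*Proof.* Give each $u\in P$ the score $+\infty$, and each other object the score $\sum_{j\in T}Y'_{uj}$. Let $p=\lceil\tilde N(a+w/6)\rceil$ and $q=\lceil\tilde N(a+5w/6)\rceil$. Return the objects whose score exceeds the average of the $p$-th and $q$-th largest scores.

Since $w\ge\tau L^{10}$, the ordered positions satisfy
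$$x_{(p)}\in(a,a+w/3),\qquad x_{(q)}\in(a+2w/3,a+w).$$
Let $h(x)=\sum_{j\in T}\varphi(|x-x_j|)$. This function is non-increasing on $[a,n]$. For $u\notin P$ and $j\in T$, we have $x_j-x_u<\beta-\alpha<a-x_j$. Therefore $h(x_u)\ge h(a)$ whenever $u\notin P$ and $x_u\le a$. All objects of $P$ lie to the left of $a$. It follows that the $p$-th and $q$-th largest noiseless scores are $h(x_{(p)})$ and $h(x_{(q)})$.

For $\rho\in R\in\mathcal I$, the interval $(a+w/3-\rho,\ a+2w/3-\rho)$ contains at least $w/6$ objects, all in $T$. The mixture representation of $\varphi_R$ gives
$$h(x_{(p)})-h(x_{(q)})\ge\frac w6\sum_{R\in\mathcal I}\Delta(R)>4\sigma\sqrt{|T|}.$$
The noise moves each score, and thus the threshold, by at most $\sigma\sqrt{|T|}$. So every object with $x_u\le a$ is returned, and no object with $x_u\ge a+w$ is. ∎

### B.3 Seeds

In Sections B.3 and B.4 we fix a strong piece $G=[r,r+w_0]$ and write $\Lambda=\Delta(G)$. Thus $w_0\Lambda^2\ge\eta$, and both $r$ and $n-r-w_0$ are at least $Lw_0$.

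**Lemma 9.** *With $O(DL^7)$ bits of advice and $O(1)$ readings of each column, we can cut $[r,r+2w_0]$ and its mirror image, except with probability $n^{-4}$.*

*Proof.* It suffices to find a set $T$ of objects in $[0,w_0]$ with $\Lambda^2|T|>4\sigma^2$, together with a mirror set. Indeed, $\sum_{j\in T}X_{uj}$ is at least $|T|\varphi(r)$ when $x_u\le r$. It is at most $|T|\varphi(r+w_0)$ when $x_u\ge r+2w_0$. The noisy sums therefore rank the first group above the second, and the advice says how many of the top objects to take.

*Case 1: $\Lambda^2D\ge1$.* The interval $[0,w_0]$ contains at least $w_0/2\ge\eta/(2\Lambda^2)$ objects. The advice lists $\lfloor4\sigma^2/\Lambda^2\rfloor+1=O(DL^6)$ of them.

*Case 2: $\Lambda^2D<1$.* Then $\Lambda w_0\ge\eta/\Lambda>L^{10}\sqrt n$. Let $F(x)=\int_0^n\varphi(|x-y|)\,dy$. Applying (3) to the level sets of the integrand, the sum of row $i$ of $Y'$ is $F(x_i)+O(\sigma\sqrt n)$.

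The function $F$ is symmetric about $n/2$. Its derivative $\varphi(x)-\varphi(n-x)$ is nonnegative on $[0,n/2]$ and at least $\Lambda$ on $[0,w_0]$. Let $B$ consist of the objects with the smallest row sums, their number being given by the advice. We can ensure that $B$ contains every object within $w_0/2$ of an end, and only objects within $w_0$ of an end. Write $B=B^-\cup B^+$ for its left and right parts. Each has at least $w_0/4\ge D$ elements, and it remains to separate them.

Let $\epsilon_j=1$ on $B^-$ and $\epsilon_j=-1$ on $B^+$. The advice gives a set $S\subset B^-$ of size $D$, and a multiple $t\in[0,1]$ of $1/n$ such that
$$\epsilon_i\epsilon_j(X_{ij}-t)\ge\Lambda/3\qquad(i,j\in B).$$
Such a $t$ exists since $\Lambda\ge\sqrt{\eta/n}$. For $j\in B$, compute $v_j=\operatorname{sign}\sum_{i\in S}(Y'_{ij}-t)$. Given the past, these signs are independent and satisfy $\mathbb E[\epsilon_jv_j]\ge c\Lambda\sqrt{D/m}$.

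Read the columns in $B$ again. By Hoeffding's inequality, except with probability $n^{-4}$, all $u\in B$ satisfy
$$\epsilon_u\sum_{j\in B}v_j(Y'_{uj}-t)\ge c\Lambda^2\sqrt{D/m}\,|B|-2\sigma\sqrt{|B|}.$$
The right-hand side is positive, because
$$\Lambda^2\sqrt{D|B|}\ge\Lambda^2w_0\sqrt{D/(2n)}\ge L^{10}/\sqrt2 .$$
The signs of these sums thus recover $B^-$ and $B^+$. We take $T=B^-$, with mirror set $B^+$. ∎

### B.4 Propagation and refinement

For a dyadic length $w\le w_0$ and a multiple $\rho\in G$ of $w$, define
$$e_w(\rho)=w\sum_{R}\Delta(R)^2,$$
where $R$ runs over the dyadic intervals of length $w$ in $[r,\rho]$. Let $\rho_w$ be the smallest such $\rho$ with $e_w(\rho)\ge\eta$, if there is one.

We have $\rho_{w_0}=r+w_0$. Since $\Delta$ is additive and nonnegative, $e_w\le e_{2w}/2$ at multiples of $2w$. So if $\rho_w$ exists and $w<w_0$, then $\rho_{2w}$ exists. Its existence also forces $w\ge\eta$, because $\sum_R\Delta(R)\le1$. The advice gives all the $\rho_w$.

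**Lemma 10.** *For every $w$ such that $\rho_w$ exists, we can cut all dyadic intervals of length $w$ in $[\rho_w+3w,\ n-10w]$, and their mirror images. In total this takes $O(DL^2)$ further bits of advice and $O(L)$ readings of each column.*

*Proof.* We argue by induction on the scale. At each scale we perform the steps below and their mirrors.

*Propagation: $w=w_0$.* We treat the intervals $J=[a,a+w]\subset[r+4w,n-10w]$ from left to right. We apply Lemma 8 with $\mathcal I=\{G\}$, so that $J-G=[a-r-w,\ a-r+w]$.

If $r\ge n/2$, take $T=P$ to be the cut of $[n-r-2w,n-r]$ from Lemma 9.

If $r<n/2$, choose $P$ and $P^-$ as follows, and set $T=P\setminus P^-$.

- When $a<2r$, let $P$ be the cut of $[r,r+2w]$ from Lemma 9. Otherwise, let $P$ be the cut of $[\alpha,\alpha+w]$ with $\alpha=\max(r+4w,\ a-r+w)$, which has already been computed.
- When $a-r-2w\ge r+4w$, let $P^-$ be the cut of $[a-r-2w,\ a-r-w]$. Otherwise, let $P^-=\emptyset$.

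In every case, $T$ contains the objects in $J-G$, the condition $2\beta-\alpha\le a$ holds, and $|T|=O(Lw)$. Condition (4) follows from $w\Lambda^2\ge L^{10}$. There are $O(L)$ steps with $T=P$. In the other steps, $T$ lies within $2w$ of $a-r$. Each column is therefore read $O(L)$ times.

*Refinement: from $2w$ to $w$.* Write $\rho=\rho_{2w}$. Then $e_w(\rho-2w)\le e_{2w}(\rho-2w)/2<\eta/2$. Let $\Delta_1\ge\Delta_2\ge\cdots$ be the drops of $\varphi$ on the dyadic intervals of length $w$ in $[\rho-2w,\rho_w]$. They satisfy $w\sum_k\Delta_k^2\ge\eta/2$, so for some $k$,
$$wk\Delta_k^2\ge\eta/(4L).$$
Since $k\Delta_k\le1$, this implies $k\le4Ln/\eta$. Consequently,
$$wD\Delta_k^2\ge\frac{D\eta^2}{16L^2n}=\frac{L^{18}}{16}.$$
The advice lists the family $\mathcal I$ of the $k'=\min(k,D)$ intervals with the largest drops. By the last two displays, $wk'\Delta_k^2\ge L^9/4$, and hence
$$w\sum_{R\in\mathcal I}\Delta(R)\ge\tfrac12L^{9/2}\sqrt{wk'}.\tag{5}$$

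Let $J=[a,a+w]\subset[\rho_w+3w,n-10w]$ be dyadic and let $R\in\mathcal I$. Then $J-R\subset[0,n-\rho-8w]$. By induction, we have cuts of all dyadic intervals of length $2w$ in $[20w,n-\rho-6w]$. Let $P_R^+$ be the cut of the first of these to the right of $J-R$. Let $P_R^-$ be the cut of the last one to its left, or $\emptyset$ if there is none.

The set $P_R^+\setminus P_R^-$ contains the objects in $J-R$ and lies in an interval of length $26w$. Let $T$ be the union of these sets, so that $|T|\le52wk'$. Let $P$ be the rightmost of the cuts $P_R^+$. Its interval $[\alpha,\beta]$ satisfies
$$2\beta-\alpha\le\max(24w,\ a-r+6w)\le a.$$
Now (5) implies (4), and Lemma 8 cuts $J$. The sets $T$ depend only on the previous scale, so one reading of each column serves all intervals $J$. ∎

### B.5 From cuts to an ordering

Collect the cuts from all strong pieces. Declare $i\prec i'$ if there are cuts $P$ of $[a,b]$ and $P'$ of $[a',b']$ with $b\le a'$, $i\in P$ and $i'\notin P'$. This implies $x_i<x_{i'}$, so the relation is acyclic. The procedure outputs a ranking $\pi$ that extends it.

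Let $i^*$ be the object whose true rank is $\pi(i)$. The segment between $x_i$ and $x_{i^*}$ cannot contain two cut intervals with disjoint interiors. Suppose it did, with $x_i<x_{i^*}$. Then $i$ would precede all $n-\pi(i)+1$ objects at or beyond $x_{i^*}$, which is impossible. The other case is symmetric.

**Lemma 11.** *If the segment between $x_i$ and $x_{i'}$ does not contain two cut intervals with disjoint interiors, then $\|X_i-X_{i'}\|_2\le CL^3\sqrt\eta$.*

*Proof.* Let $x\le x'$ be the two positions and $h=x'-x$. We decompose $\varphi=\varphi(n)+\sum_G\varphi_G$ and show that each of the $O(L^2)$ pieces contributes at most $CL\sqrt\eta$ in norm.

For a weak piece $G$, the matrix $\varphi_G(|x_u-x_j|)$ equals a constant, either $0$ or $\Delta(G)$, outside $O(L|G|)$ entries per row. For the two end pieces this number is $O(L\eta)$. In both cases the contribution is at most $C\sqrt{L\eta}$.

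Let $G$ be strong. For an interval $R$, put
$$\delta_R(j)=\varphi_R(x-x_j)-\varphi_R(x'-x_j)\in[0,\Delta(R)].$$
It vanishes unless $x-\max R\le x_j\le x'-\min R$. Since $\varphi_G(|t|)=\varphi_G(t)+\varphi_G(-t)-\Delta(G)$, mirror symmetry reduces the claim to bounding $\|\delta_G\|_2$.

If $h<26\eta$, the mixture representation and (3) give $\|\delta_G\|_2^2\le\|\delta_G\|_1\le C\eta$. Assume $h\ge26\eta$, and consider the dyadic lengths $w$ with $\eta\le w\le\min(w_0,h/13)$. Call the largest $\bar w$ and the smallest $\underline w$. Let $z_w$ be the largest multiple of $w$ not exceeding $x'-16w$. We claim that
$$w\sum_R\Delta(R)^2<\eta,\tag{6}$$
where $R$ runs over the dyadic intervals of length $w$ in $G\cap(-\infty,z_w]$.

This is immediate if $\rho_w$ does not exist. Otherwise, the interval $[x'-13w,x'-10w]$ lies in $[x,x']$ and contains two dyadic intervals of length $w$. They are not both cut, so Lemma 10 gives $x'-13w<\rho_w+3w$. Thus $z_w<\rho_w$, and (6) follows.

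Now split $G$ at the points $z_w$.

- The part to the left of $z_{\bar w}$ consists of dyadic intervals $R$ of length $\bar w$. If $\bar w=w_0$, there are none, by (6) and because $G$ is strong. Otherwise $h<26\bar w$, so the vectors $\delta_R$ have supports of size $O(\bar w)$ with bounded overlap.
- The part in $[z_{2w},z_w]$ consists of $O(1)$ dyadic intervals $R$ of length $w$. The vectors $\delta_R$ are supported on the objects in $[0,34w]$.
- The part to the right of $z_{\underline w}$ contributes only on the objects in $[0,34\eta]$.

Using (6) in the first two cases, each part has squared norm at most $C\eta$. There are $O(L)$ parts, so $\|\delta_G\|_2\le CL\sqrt\eta$. ∎

The matrix $(X_{i^*j^*})_{ij}$ is Robinson when ordered by $\pi$. Since $X$ is symmetric and $i\mapsto i^*$ is a bijection,
$$\ell_2^2(\pi)\le\sum_{i,j}(X_{ij}-X_{i^*j^*})^2\le4\sum_i\|X_i-X_{i^*}\|_2^2\le Cn\tau L^{16}.$$
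The events we have excluded have probability $O(n^{-3})$, and always $\ell_2^2\le n^2$. The bound therefore also holds in expectation.

### B.6 Removing the advice

The advice has $O(DL^9)$ bits in total. We run the procedure on every string $\omega$ of that length, using the same copies of $Y$. A run in which some instruction cannot be carried out returns the identity. Call the outputs $\pi_\omega$, and let $\omega^*$ be the oracle's string.

From the first reserved copy, compute $\hat X_\omega=\hat X_{\pi_\omega}$ as in Lemma 7. Then $\mathbb E\|\hat X_{\omega^*}-X\|_F^2\le Cn\tau L^{16}$. Let $\hat\omega$ minimize the distance from $\hat X_\omega$ to the second reserved copy $X+E''$. We return $\hat\pi=\pi_{\hat\omega}$ and $\hat X=\hat X_{\hat\omega}$.

With the convention $0/0=0$, set
$$V=\max_\omega\frac{|\langle E'',\hat X_\omega-\hat X_{\omega^*}\rangle|}{\|\hat X_\omega-\hat X_{\omega^*}\|_F}.$$
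The definition of $\hat\omega$ gives $\|\hat X-X\|_F\le\|\hat X_{\omega^*}-X\|_F+2V$. The Gaussian maximal inequality gives $\mathbb EV^2\le CmDL^9\le CnL^{13}$. Finally, $\ell_2(\hat\pi)\le\|\hat X-X\|_F$, because $\hat\pi\cdot\hat X$ is Robinson. ∎

## Appendix C. Proof of Theorem 2

Padding $X$ with zeros and $Y$ with simulated noise, we may assume that $n$ is a power of two. Changing $D$ by at most a factor two, we may assume that it is a power of two in $[2,\sqrt n]$. Let $k$ be the smallest power of two with $k\ge\max(D,\tau)$. Split $Y$ into copies $Y'=X+E'$ and $Y''=X+E''$, with noise variance $2$.

**The linear program.** Let $\mathcal A$ be the set of matrices $\pm\mathbf 1_{I\times J}/\sqrt{|I||J|}$, for subsets $I,J\subset[n]$ of sizes between $1$ and $D$. Let $\|\cdot\|_{\mathcal A}$ be the norm whose unit ball is the convex hull of $\mathcal A$. It dominates the Frobenius norm.

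For $|S|=D$, let $C_S$ be the orthogonal projector onto the vectors that are supported on $S$ and have zero sum. With $t=C_1\sqrt{DL}$ for a large constant $C_1$, define
$$\gamma(S)=\min_F\Big\{\|C_S(X-F)\|_F^2+8t\|F\|_{\mathcal A}\Big\}.$$
Define $\hat\gamma(S)$ in the same way with $Y'$ in place of $X$. Let $\hat y$ minimize $\sum_Sy_S\hat\gamma(S)$ subject to
$$y\ge0,\qquad\sum_{S\ni i}y_S=1\ \ \text{for all }i,\qquad\sum_{S\ni i,j}y_S\le D/k\ \ \text{for all }i\ne j.$$
Every feasible point satisfies $\sum_Sy_S=n/D$.

**A good feasible point.** Divide the true ordering into blocks of $k$ objects. Let $y^*$ be constant on the $D$-subsets of these blocks and zero elsewhere, normalized so that each object has weight one. A pair in one block has weight $(D-1)/(k-1)\le D/k$, so $y^*$ is feasible. Apply Lemma 6 in the true ordering, and note that $C_SX^{(k)}=0$ on the support of $y^*$.

If $D\le\tau$, take $F=0$. Then $\sum_Sy^*_S\gamma(S)\le\|X-X^{(k)}\|_F^2\le Cn\tau$.

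If $D>\tau$, then $k=D$ and the sets $S$ are the blocks. For each block, take for $F$ the corresponding rows of $X-X^{(k)}$. By Lemma 6, the norms $\|F\|_{\mathcal A}$ sum to at most $CnL$. Since $D\le\sqrt n$ means $\sqrt D\le\tau$, we obtain in both cases
$$\sum_Sy_S^*\gamma(S)\le Cn\tau L^{3/2}.$$

**Effect of the noise.** Let $b(S)=\sum_{i\in S}(\|E'_i\|_2^2-2n/D)$. With probability at least $1-n^{-2}$, for all $S$ and all $A\in\mathcal A$,
$$|\langle E',C_SX\rangle|\le t\|C_SX\|_F,\qquad|\langle E',C_SA\rangle|\le t,\qquad\big|\|C_SE'\|_F^2-b(S)\big|\le CD\tau L.$$
These are union bounds over $n^{O(D)}$ events. The last one uses the $\chi^2$ tail bound for $D^{-1}\|\sum_{i\in S}E_i'\|_2^2$ and the identity $\sqrt{nD}=D\tau$.

Fix $F$, and write $a=\|C_S(X-F)\|_F$ and $f=\|F\|_{\mathcal A}$. Since $\|C_SX\|_F\le a+f$,
$$2|\langle E',C_S(X-F)\rangle|\le2ta+4tf\le\tfrac12(a^2+8tf)+2t^2.$$
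It follows that
$$\tfrac12\gamma(S)-CD\tau L\le\hat\gamma(S)-b(S)\le\tfrac32\gamma(S)+CD\tau L.$$
The sum $\sum_Sy_Sb(S)$ is the same for all feasible $y$. Hence, for a numerical constant $C_2$,
$$\sum_S\hat y_S\gamma(S)\le r_0:=C_2\,n\tau L^{3/2}.$$

**A convex model.** Let $H=\sum_S\hat y_SC_S$. Then $H=(1-1/D)I-P$, where $P$ is symmetric, has entries in $[0,1/k]$, and has row sums at most one. Thus $\|P\|_F^2\le n/k$, and $H$ has at most $16n/k$ eigenvalues below $1/4$. Let $U$ be the projector on the corresponding eigenvectors. Then $I-U=BH$, where $B$ is the inverse of $H$ on the range of $I-U$ and is zero on the range of $U$. In particular $\|B\|_{\rm op}\le4$.

Let $F_S$ attain $\gamma(S)$, and write
$$HX=\sum_S\hat y_SC_S(X-F_S)+\sum_S\hat y_SC_SF_S .$$
By Jensen's inequality in each row, the first sum has squared norm at most $r_0$. Moreover $\sum_S\hat y_S\|F_S\|_{\mathcal A}\le r_0/(8t)$. Since $X-UXU=BHX+U(BHX)^\top$, this matrix is within distance $8\sqrt{r_0}$ of
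$$\mathcal K=\frac{r_0}{8t}\operatorname{conv}\Big\{BC_SA+U(BC_SA)^\top:\ |S|=D,\ A\in\mathcal A\Big\}.$$
The $n^{O(D)}$ generators have Frobenius norm at most $8$. They are orthogonal to every matrix of the form $UZU$.

**The estimator.** Let $\hat X$ be the sum of $UY''U$ and the projection of $Y''-UY''U$ on $\mathcal K$, clipped to $[0,1]$. On the event above,
$$\|\hat X-X\|_F^2\le\|UE''U\|_F^2+64r_0+4\sup_{Z\in\mathcal K}|\langle E'',Z\rangle|.$$
Given $Y'$, the right-hand side has expectation at most $C(n/k)^2+Cr_0$. Since $k^2\ge D\tau=n/\tau$, we have $(n/k)^2\le n\tau$. The complementary event contributes at most $1$ to the risk. All programs have size $n^{O(D)}$. ∎

## Appendix D. Proofs of Section 4

### D.1 Proof of Theorem 3

The diagonal of $Y$ carries no information on $\pi$. We discard the risk on the diagonal and set $M_{ii}=0$. For a pair $e=\{i,j\}$, let $Y_e=(Y_{ij},Y_{ji})$ and $X_e^\pi=M_{\pi(i)\pi(j)}$. Let $p_a$ be the density of $Y_e$ when $X_e=a$. Given $\pi$, the observations have law $P_\pi=\bigotimes_ep_{X_e^\pi}$.

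For $a,b,z\in[0,1]$, put $u=a-z$ and $v=b-z$. A Gaussian integral gives
$$\int\frac{(p_a-p_b)^2}{p_z}=\sum_{s\ge1}\frac{2^s(u^s-v^s)^2}{s!}\le K(a-b)^2,\qquad K=6e^2.\tag{7}$$

**Step 1: an expansion.** Fix a target pair $o=\{i_0,j_0\}$ and an involution $\xi$ of $[n]$ with at most one fixed point. Call the orbits of $\xi$ *sites*. To *flip* a site is to exchange the positions of its objects.

We expand $P_{\pi_0}$ into signed measures of the form
$$\bigotimes_{e\in F}(p_{b_e}-p_{b'_e})\ \otimes\ \bigotimes_{e\notin F}p_{X_e^\pi}.\tag{8}$$
Start with $\pi=\pi_0$, $F=\emptyset$ and no flipped site. As long as some unflipped site meets $o$ or a pair of $F$, flip the one containing the smallest index, and call the new permutation $\pi'$. For each pair $e\notin F$ that meets this site, write
$$p_{X_e^\pi}=p_{X_e^{\pi'}}+\big(p_{X_e^\pi}-p_{X_e^{\pi'}}\big)$$
and expand the product. In each resulting term, add to $F$ the pairs for which the difference was chosen. The term has the form (8) with $\pi'$ in place of $\pi$, and we continue with it.

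Each site is flipped at most once, so the process ends. The final terms are indexed by *histories*, that is, by the successive sets added to $F$. We use three facts.

- The set of histories does not depend on $\pi_0$. At most $2^{|F|}$ histories end with a given $F$, since a history is determined by stating, for each pair of $F$, which endpoint was being flipped when it was added.
- The union $W$ of the flipped sites consists of the sites meeting $o$ or $F$. The final permutation $\pi$ satisfies $\pi_0=\pi\circ\xi$ on $W$ and $\pi_0=\pi$ elsewhere. For a fixed history, $\pi_0\mapsto\pi$ is a bijection.
- If $|F|>D$, then (8) integrates every polynomial of degree at most $D$ to zero. Indeed, each monomial omits some $e\in F$, and the factor for that pair has total mass zero.

**Step 2: the certificate.** Multiply the expansion by $X_o^{\pi_0}$, average over $\pi_0$, and change variables to $\pi$ within each history. For every $f$ of degree at most $D$, we obtain
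$$\mathbb E[f(Y)X_o]=\mathbb E\Big[f(Y)\sum_{|F|\le D}u_{\xi,F}(\pi,Y)\Big],$$
where
$$u_{\xi,F}=M_{\pi(\xi i_0),\pi(\xi j_0)}\sum_{\text{histories ending with }F}\ \prod_{e\in F}\frac{p_{b_e}-p_{b'_e}}{p_{X_e^\pi}}(Y_e).$$
This holds for every $\xi$. Let $u_o$ be the average of $\sum_{|F|\le D}u_{\xi,F}$ over a uniform $\xi$. Then
$$\mathbb E(f-X_o)^2=\mathbb Ef^2-2\,\mathbb E[fu_o]+\mathbb EX_o^2\ge\mathbb EX_o^2-\mathbb Eu_o^2 .$$
It remains to show that $\sum_o\mathbb E[u_o^2\mid\pi]\le C\Gamma^2$. The hypotheses on $M$ are invariant under relabelling, so we may take $\pi$ to be the identity.

**Step 3: reduction to trees.** Under $P_\pi$, the factors in each product are independent and centered. Terms with different $F$ are therefore orthogonal. With $\xi,\xi'$ independent and uniform, and norms taken in $L^2(P_\pi)$,
$$\|u_o\|^2\le\mathbb E_{\xi,\xi'}\sum_{|F|\le D}\|u_{\xi,F}\|\,\|u_{\xi',F}\|.$$
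Define
$$a_{ij}=M_{ij}+M_{\xi i,j}+M_{i,\xi j}+M_{\xi i,\xi j},\qquad d_{ij}=M_{i,\xi j}+M_{\xi i,\xi j},$$
and define $a'_{ij}$ from $\xi'$ in the same way. During the expansion, object $i$ always sits at $i$ or at $\xi i$. Hence $|b_e-b'_e|\le a_e$. Writing $M_{\xi o}=M_{\xi i_0,\xi j_0}$, inequality (7) gives
$$\|u_{\xi',F}\|\le M_{\xi'o}\prod_{e\in F}2\sqrt K\,a'_e.$$

For $\xi$ we use a finer bound. Fix a history. For each site in $W$ that does not meet $o$, choose one of the first pairs added to $F$ that touch it. Write this pair as $(i,j)$, with $j$ in the new site. It was added when the site of $i$ was flipped, while $j$ still sat at $\xi j$. So $|b_e-b_e'|\le d_{ij}$ for this pair.

Merge the sites meeting $o$ into a root. The chosen pairs then form a rooted tree $T$ on the sites. If $T$ has $s$ edges, then $s\le D$ and $|W|\le2s+4$. The tree determines $W$, and all pairs of $F$ lie inside $W$. Grouping the histories by $T$, and summing over the remaining pairs of $F$, gives
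$$\sum_{|F|\le D}\|u_{\xi,F}\|\|u_{\xi',F}\|\le M_{\xi o}M_{\xi'o}\sum_T\ \prod_{(i,j)\in T}4Kd_{ij}a'_{ij}\ \prod_{e\subset W}(1+4Ka_ea'_e).\tag{9}$$

The set $W'=W\cup\xi'W$ has at most $4s+8\le12D$ elements, and $\xi W=W$. By (2),
$$\sum_{e\subset W}a_ea_e'\le\tfrac12\sum_{e\subset W}\big(a_e^2+(a'_e)^2\big)\le8\sum_{i,j\in W'}M_{ij}^2\le8(4s+8).$$
The last product in (9) is therefore at most $C^{s+1}$.

**Step 4: summing over trees.** Fix $\xi'$. We encode a tree with $s$ edges by three items:

- a plane rooted tree, in at most $4^s$ ways;
- the objects $j_1,\dots,j_s$ through which the new sites are entered, with parents listed before children;
- for each edge, which member of the parent is its endpoint $i_t$, in at most $4^s$ ways overall.

In the last item, the choice is among $i_0,\xi i_0,j_0,\xi j_0$ if the parent is the root, and between $j_{t'}$ and $\xi j_{t'}$ otherwise.

Fix the first and last items. Reveal $\xi$ on $o$, then on $j_1,j_2,\dots$ in turn. Before step $t$, both $i_t$ and $\xi i_t$ are known, and the revealed sites cover at most $2D+2$ objects. The object $j_t$ lies outside these sites. Conditionally, $\xi j_t$ thus takes any given value with probability at most $1/(n-2D-3)\le2/n$. So $d_{i_tj_t}$ has conditional expectation at most $4\Gamma/n$.

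In addition, $\sum_ja'_{i_tj}\le4\Gamma$. We now take expectations and sum over $j_s,j_{s-1},\dots,j_1$, in that order. Each factor $d_{i_tj_t}a'_{i_tj_t}$ contributes at most $16\Gamma^2/n$.

At the root, distinguishing whether $\xi i_0=j_0$ gives $\mathbb EM_{\xi o}\le4\Gamma/n$. Also $\sum_oM_{\xi'o}\le n\Gamma$. Altogether,
$$\sum_o\|u_o\|^2\le4\Gamma^2\sum_{s\ge0}C^{s+1}\Big(\frac{\Gamma^2}{n}\Big)^s\le C'\Gamma^2,$$
provided $c_0$ is small enough. ∎

### D.2 Proof of Corollary 4

Write $\lambda=(12D)^{-1/2}$ and condition on the ordered positions. In both models, $X$ is then a uniform permutation of a fixed matrix $M$ with constant diagonal and entries in $\{0,\lambda\}$. Condition (2) holds since $\lambda^2|S|^2\le|S|$ for $|S|\le12D$.

The event (3) has probability at least $1/2$, and $k\ge L^5$ for large $n$. On that event,
$$\Gamma\le4\lambda k,\qquad\sum_{i\ne j}M_{ij}^2\ge\lambda^2nk/3 .$$
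For $c_1$ small enough, $\Gamma^2\le c_0n$. Since $k\le c_1n$, we also have $C_0\Gamma^2\le\lambda^2nk/6$. By Theorem 3, every polynomial of degree at most $D$ has conditional risk at least
$$\lambda^2nk/6\ge c\,n^{3/2}D^{-1/2}.$$
Averaging over the ordered positions gives the result. ∎

### D.3 Proof of Lemma 5

Split $Y$ into copies $Y',Y''$ with noise variance $2$. The matrix $Y'/\sqrt2$ follows the same model with profile $\varphi/\sqrt2$. Running the algorithm on it gives an ordering $\hat\pi$ whose loss for $X$ satisfies $\mathbb E[\ell_2^2(\hat\pi)]\le2r$. Apply Lemma 7 to $Y''$, conditionally on $X$ and $\hat\pi$. ∎
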